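\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\term}[1]{\ensuremath{\mathtt{#1}}\xspace}
\newcommand{\bwk}{\term{BwK}}
\newcommand{\rew}{\term{REW}}
\newcommand{\reg}{\term{Reg}}
\newcommand{\opt}{\term{OPT_{FD}}}
\newcommand{\Amax}{\term{Alg_{max}}}
\newcommand{\Amin}{\term{Alg_{min}}}
\newcommand{\Rmax}{\mathtt{Reg}_{\max}}
\newcommand{\Rmin}{\mathtt{Reg}_{\min}}
\newcommand{\Rres}{\mathtt{Reg_{res}}}
\newcommand{\sR}{\sigma_{\mathtt r}}
\newcommand{\sC}{\sigma_{\mathtt c}}
\newcommand{\TA}{T_{\mathtt A}}
\newcommand{\Tres}{T_{\mathtt{res}}}
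\newcommand{\calL}{\mathcal L}
\newcommand{\hist}{\mathcal H}

\title{A Short Proof for Approximately Stationary\\ Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Bandits with Knapsacks} (\bwk) a player collects rewards while spending from limited budgets. With a per-round budget of $\rho$, she can match the best fixed distribution of actions in a stochastic environment, but can secure only a $\rho$ fraction of its reward in an adversarial one. Fikioris and Tardos connected the two cases. If expected rewards and consumptions stay within factors $\sR$ and $\sC$ of their peak values, then a Lagrangian algorithm that knows neither factor earns a $\rho+\sR(\sC-\rho)^+$ fraction of the optimum, with high probability and against an adaptive adversary.

We give a short proof of this theorem, for the same algorithm and with the same regret. We split the reward of the optimal distribution into a constant \textit{floor} and a non-negative \textit{excess}. The algorithm earns a $\max\{\rho,\sC\}$ fraction of the floor plus a $\rho$ fraction of the excess, and the floor is at least a $\sR$ fraction of the whole. The ratio follows with no cases and no parameter to optimize. Subtracting a floor also improves the known guarantee for slowly changing consumptions: with one resource, it meets the impossibility bound of Fikioris and Tardos whenever that bound is at most $1/2$.
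\end{abstract}

\section{Introduction}

\textit{Bandits with Knapsacks} (\bwk), due to \cite{BKS13}, adds budgets to the multi-armed bandit problem. Each action earns a reward and uses up resources, and the player must stop once she overspends any of them. A bidder with a fixed budget in a long sequence of auctions is a typical example.

What the player can achieve depends on the environment. Let $\rho$ be her budget per round, thought of as a constant. In \textit{Stochastic \bwk} she can have sublinear regret, while in \textit{Adversarial \bwk} she can guarantee only a $\rho$ fraction of the optimum. Fikioris and Tardos \cite{FT23} introduced \textit{Approximately Stationary \bwk} to describe the environments in between. There, the expected reward of an action never falls below $\sR$ times its peak, and its expected consumptions never fall below $\sC$ times theirs. Their main theorem says that one algorithm, unaware of $\sR$ and $\sC$, earns the fraction
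\begin{equation}\label{eq:ratio}
  \rho+\sR(\sC-\rho)^+ \;=\; (1-\sR)\,\rho+\sR\max\{\rho,\sC\}.
\end{equation}

In their proof this expression is the solution of a minimization problem. They cut time at the round $T^*$ in which the optimal solution stops, and bound its later reward and its peak consumption in terms of $x=T^*/T$. This gives a ratio for each $x$, which they minimize, after treating $\sC\le\rho$ separately. In this work we cut the \textit{rewards} by level instead, and the two terms on the right of \eqref{eq:ratio} appear directly.

\paragraph{Overview of our results.}
Sections~\ref{sec:model}--\ref{sec:algo} set up the model, the benchmark, and the algorithm, all as in \cite{FT23}. Section~\ref{sec:main} contains the complete proof of their theorem (Theorem~\ref{thm:main}). Its only outside ingredients are the Azuma--Hoeffding inequality and the regret bounds of the algorithm's two subroutines, in terms of which the theorem is stated.

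The proof has two steps. The first shows that the algorithm does as well as the optimal distribution slowed down to respect the per-round budget (Lemma~\ref{lem:learn}). This statement comes from \cite{FT23}. We prove it with one chain of inequalities, using two conventions that remove the case analysis on the stopping time. The second step is the new one. We call the smallest per-round reward of the optimal distribution its \textit{floor}, and whatever lies above it the \textit{excess}. The floor is available in every round, so only the number of plays matters, and the slowed distribution makes at least $\max\{\rho,\sC\}$ times as many plays as the optimum. The excess can be placed anywhere, but the slowed distribution collects a $\rho$ fraction of it in every round.

In Section~\ref{sec:slow} we apply the same idea to the restarting algorithm that \cite{FT23} use for slowly changing consumptions. We recover their second guarantee in a stronger form, and for one resource we match their impossibility bound whenever it is at most $1/2$ (Theorem~\ref{thm:slow}). The proof of Theorem~\ref{thm:main} does not depend on this section.

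\paragraph{Related work.}
The closest work is \cite{FT23}, which has the only earlier proof of Theorem~\ref{thm:main} that we know of. Our comparisons and statement numbers refer to its arXiv version. We keep its idea of comparing against a scaled-down distribution over the entire horizon. The two elementary estimates in \eqref{eq:two} also appear there, in Lemma~A.2 and Appendix~C.

\cite{ISSS19} introduced Adversarial \bwk and the approach of letting two regret minimizers play a Lagrangian game, and \cite{KS20} sharpened their competitive ratio. For constant $\rho$, \cite{BG17} obtained the stochastic and adversarial guarantees with a single algorithm in second-price auctions. \cite{CCK22} did so for general \bwk, and their analysis is the origin of the way the two regret bounds are combined in Lemma~\ref{lem:learn}. Both of our conventions are also borrowed. Time is treated as a resource in \cite{BKS13,ISSS19}, and \cite{ISSS19} pad a game with constant payoffs to get regret bounds for all prefixes.

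Other work obtains sublinear regret by restricting how the benchmark spends. \cite{SSF23} use a benchmark that respects the budget round by round, \cite{BLMSX25} allow spending patterns close to such pacing, and \cite{SCMGK25} follow a given spending plan. These results are relatives of Lemmas~\ref{lem:learn} and~\ref{lem:restart}. Our contribution lies in passing from such a benchmark to the best fixed distribution.

\section{Bandits with Knapsacks}\label{sec:model}

In this section, we fix the model and notation. The game has $T$ rounds, $K$ actions, and $d$ resources, each with budget $B=\rho T$, where $0<\rho\le1$. In round $t$, action $a$ has reward $R_t(a)\in[0,1]$ and consumes $C_{t,i}(a)\in[0,1]$ of resource $i\in[d]$. For one action, the \textit{null action}, all of these are $0$. The player picks an action $A_t$ and then sees the reward and consumptions of that action only.

The history $\hist_t$ records her actions and all rewards and consumptions through round $t$. The adversary is \textit{adaptive}: it chooses the joint distribution of $R_t,C_{t,1},\dots,C_{t,d}$ as a function of $\hist_{t-1}$. Given $\hist_{t-1}$, the draw is independent of the player's random choices up to and including round $t$. The sequence is defined for all $T$ rounds, even if the player stops earlier. We write
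\[
  r_t(a)=\mathbb E[R_t(a)\mid\hist_{t-1}],\qquad
  c_{t,i}(a)=\mathbb E[C_{t,i}(a)\mid\hist_{t-1}].
\]
Functions of actions extend linearly to distributions $A\in\Delta([K])$, e.g., $r_t(A)=\sum_a A(a)r_t(a)$.

Let $\TA$ be the largest $t\in\{0,\dots,T\}$ such that the first $t$ plays use at most $B$ of every resource. The player's reward is $\rew=\sum_{t\le\TA}R_t(A_t)$, and the last round she plays is $\tau=\min\{T,\TA+1\}$.

We count time as resource $0$, with $C_{t,0}(a)=c_{t,0}(a)=\rho$ for every action. Then the game always ends with an exhausted resource:
\begin{equation}\label{eq:exhaust}
  \sum_{t\le\tau}C_{t,j}(A_t)\ge\rho T\qquad\text{for some } j\in\{0,\dots,d\}.
\end{equation}

\section{Approximate Stationarity}\label{sec:stat}

In this section, we state the restriction that \cite{FT23} place on the adversary.

\begin{definition}\label{def:stat}
Let $\sR,\sC\in[0,1]$. An adversary is \textit{$(\sR,\sC)$-stationary} if, along every history,
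\[
  r_t(a)\ge\sR\,r_s(a)\qquad\text{and}\qquad c_{t,i}(a)\ge\sC\,c_{s,i}(a)
\]
for all rounds $s,t$, actions $a$, and resources $i$.
\end{definition}

\begin{remark}
The original definition compares the minimum over rounds with the maximum, which is the same condition. Written for pairs of rounds, the inequalities are linear, so they hold for distributions of actions as well. Resource $0$ always satisfies them.
\end{remark}

\section{Benchmark and Algorithm}\label{sec:algo}

In this section, we recall what the player competes against and how she plays.

\paragraph{Benchmark.}
The best fixed distribution in hindsight earns
\[
  \opt=\max\Big\{\sum_{t\le T^*}r_t(A^*)\;:\;
  T^*\in[T],\ A^*\in\Delta([K]),\ \sum_{t\le T^*}c_{t,i}(A^*)\le\rho T\ \text{ for all } i\Big\}.
\]
The constraint for $i=0$ holds automatically. From now on $(A^*,T^*)$ is a maximizer, which may depend on the entire history.

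\paragraph{Algorithm.}
Algorithm~\ref{algo:1} is the variant of the algorithm of \cite{CCK22} studied in \cite{FT23}. Two learners play a zero-sum game with payoffs
\[
  \calL_t(a,i)=R_t(a)+1-\frac{C_{t,i}(a)}{\rho},\qquad a\in[K],\ i\in\{0,\dots,d\}.
\]
Since $\calL_t(a,0)=R_t(a)$, this is exactly the Lagrangian of \cite{FT23}.

\begin{algorithm}[h]
\caption{Lagrangian algorithm for \bwk}\label{algo:1}
\DontPrintSemicolon
\For{$t=1,\dots,\tau$}{
  $\Amax$ picks $A_t\in[K]$ and, simultaneously, $\Amin$ picks $I_t\in\{0,\dots,d\}$.\;
  The player plays $A_t$ and observes its reward and consumptions.\;
  $\Amax$ is told its reward $\calL_t(A_t,I_t)$, and $\Amin$ is told all the costs $\calL_t(A_t,\cdot)$.\;
}
\end{algorithm}

The learners can be any algorithms for which each of the following holds with probability at least $1-\delta$, simultaneously for all $T'\le\tau$, $a$, and $i$:
\begin{align}
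  \sum_{t\le T'}\calL_t(a,I_t)&\le\sum_{t\le T'}\calL_t(A_t,I_t)+\Rmax(T,\delta),\label{eq:max}\\
  \sum_{t\le T'}\calL_t(A_t,I_t)&\le\sum_{t\le T'}\calL_t(A_t,i)+\Rmin(T,\delta).\label{eq:min}
\end{align}
EXP3.P \cite{ACFS02} gives $\Rmax(T,\delta)=O\big(\frac1\rho\sqrt{KT\log(T/\delta)}\big)$, and Hedge \cite{FS97} gives $\Rmin(T,\delta)=O\big(\frac1\rho\sqrt{T\log(Td/\delta)}\big)$; see \cite[Section 3]{ISSS19} for this form of the bounds.

We also use the Azuma--Hoeffding inequality \cite{Azu67}: a sum of $T$ martingale differences, each at most $b$ in absolute value, exceeds $b\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$. Our additive error is
\[
  \reg(T,\delta)=\Rmax(T,\delta/3)+\Rmin(T,\delta/3)+\frac2\rho\sqrt{2T\log(3K/\delta)}+1 .
\]
This is the error that \cite{FT23} write as $\Rmax(T,\delta)+\Rmin(T,\delta)$: their proof also divides $\delta$ by $3$ and incurs a concentration term, and absorbs both into the $O(\cdot)$ notation.

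\section{Guarantee of Algorithm~\ref{algo:1}}\label{sec:main}

In this section, we prove the main theorem. For a distribution $A$, let
\[
  \theta(A)=\frac{\rho}{\max_{t\in[T],\,0\le i\le d}\;c_{t,i}(A)}\in[\rho,1].
\]
Playing $A$ with probability $\theta(A)$, and the null action otherwise, uses at most $\rho$ of each resource per round in expectation. We first show that the algorithm keeps up with every such slowed distribution. This is a form of \cite[Lemma 5.1]{FT23}, and it needs no stationarity.

\begin{lemma}\label{lem:learn}
Against any adaptive adversary and for any $\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm~\ref{algo:1} satisfies
\[
  \rew+\reg(T,\delta)\ge\theta(A)\sum_{t\le T}r_t(A)\qquad\text{for all } A\in\Delta([K]).
\]
\end{lemma}

\begin{proof}
For $t>\tau$ set $\calL_t\equiv1$, with any fixed $A_t$ and $I_t$. These rounds add no regret, so \eqref{eq:max} and \eqref{eq:min} extend to $T'=T$. Since $\hist_{t-1}$ determines whether $t\le\tau$,
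\[
  \ell_t(a):=\mathbb E\big[\calL_t(a,I_t)\mid\hist_{t-1},I_1,\dots,I_t\big]=
  \begin{cases} r_t(a)+1-c_{t,I_t}(a)/\rho, & t\le\tau,\\ 1,& t>\tau.\end{cases}
\]
For each action $a$, the terms $\ell_t(a)-\calL_t(a,I_t)$ are martingale differences bounded by $2/\rho$. Apply Azuma--Hoeffding to them with failure probability $\delta/(3K)$, and then \eqref{eq:max} and \eqref{eq:min} with $\delta/3$ each. With probability at least $1-\delta$, for every $a$ and for the resource $j$ of \eqref{eq:exhaust},
\[
  \sum_{t\le T}\ell_t(a)-\reg(T,\delta)+1
  \;\le\;\sum_{t\le T}\calL_t(A_t,j)
  \;=\;\sum_{t\le\tau}R_t(A_t)+T-\frac1\rho\sum_{t\le\tau}C_{t,j}(A_t)
  \;\le\;\rew+1 .
\]
Average this over $a\sim A'$, where $A'$ is the slowed version of $A$. Because $c_{t,i}(A')\le\rho$ and $r_t(A')\le1$, every round has $\ell_t(A')\ge r_t(A')=\theta(A)\,r_t(A)$.
\end{proof}

It remains to compare the slowed version of $A^*$ with $\opt$. We do this by splitting its reward into floor and excess.

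\begin{theorem}[{\cite[Theorem 5.2]{FT23}}]\label{thm:main}
Let the adversary be adaptive and $(\sR,\sC)$-stationary, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{algo:1} earns
\[
  \rew\ge\big(\rho+\sR(\sC-\rho)^+\big)\,\opt-\reg(T,\delta).
\]
\end{theorem}

\begin{proof}
Write $\theta=\theta(A^*)$ and $r^*_t=r_t(A^*)$, and let $m=\min_t r^*_t$ be the floor. Let $i$ be a resource on which $A^*$ attains its peak consumption $\rho/\theta$. By stationarity, $m\ge\sR r^*_t$ and $c_{t,i}(A^*)\ge\sC\rho/\theta$ in every round. Summing over $t\le T^*$, where $A^*$ earns $\opt$ and spends at most $\rho T$, gives
\begin{equation}\label{eq:two}
  T^*m\ge\sR\,\opt\qquad\text{and}\qquad\theta T\ge\sC T^*.
\end{equation}
Since also $\theta\ge\rho$ and $r^*_t-m\ge0$,
\begin{equation}\label{eq:split}
\begin{aligned}
  \theta\sum_{t\le T}r^*_t
  =\theta Tm+\theta\sum_{t\le T}(r^*_t-m)
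  &\ge\max\{\rho,\sC\}\,T^*m+\rho\sum_{t\le T^*}(r^*_t-m)\\
  &=\rho\,\opt+(\sC-\rho)^+\,T^*m
  \;\ge\;\big(\rho+\sR(\sC-\rho)^+\big)\,\opt .
\end{aligned}
\end{equation}
Lemma~\ref{lem:learn} holds for all distributions at once, so it applies to $A^*$ and finishes the proof.
\end{proof}

\begin{remark}
The split loses nothing in the worst case. Take $\sC>\rho$, one resource, and one non-null action. Give it reward $1$ and consumption $\sC$ in the first $\rho T/\sC$ rounds (assumed to be an integer), and reward $\sR$ and consumption $1$ afterwards. Then $\opt=T^*=\rho T/\sC$, $\theta=\rho$, and $m=\sR$, so both inequalities in \eqref{eq:split} are equalities.
\end{remark}

\section{Improved guarantee for slowly changing consumptions}\label{sec:slow}

In this section, we show that subtracting a floor also strengthens the second guarantee of \cite{FT23}. Their \textit{restarting algorithm} cuts time into $N=\lceil T/\Tres\rceil$ consecutive batches of $\Tres$ rounds, the last possibly shorter. On a batch of $n$ rounds it runs a fresh copy of Algorithm~\ref{algo:1} with budget $\rho n-1$; we let it idle if this budget is not positive.

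Restarting lets the slow-down factor follow the consumption of each round. We keep $\theta$, $r^*_t$, and $m$ from the last proof, and define
\[
  \theta_t=\frac{\rho}{\max_{0\le i\le d}c_{t,i}(A^*)},\qquad
  P=\sum_{t\le T}\theta_t r^*_t,\qquad
  \mathcal E=\sum_{t<T}\max_i\big|c_{t+1,i}(A^*)-c_{t,i}(A^*)\big| .
\]
Note that $\theta=\min_t\theta_t$. The following lemma is essentially \cite[Lemma 7.1]{FT23}.

\begin{lemma}\label{lem:restart}
With probability at least $1-\delta$, the restarting algorithm earns $\rew\ge P-\Rres$, where $\Rres=O\big(N\cdot\reg(\Tres,\delta/N)\big)+\Tres\,\mathcal E/\rho$.
\end{lemma}

If $\rho,K,d$ are constants and the player knows a bound $V\in[1,T]$ on $\mathcal E$, then $\Tres=\lceil(T/V)^{2/3}\rceil$ gives $\Rres=\tilde O(T^{2/3}V^{1/3})$. Our improvement is in the comparison of $P$ with $\opt$.

\begin{theorem}\label{thm:slow}
Let the adversary be adaptive and $(\sR,\sC)$-stationary. With probability at least $1-\delta$, the restarting algorithm earns $\rew\ge\alpha\,\opt-\Rres$ for each of the following values of $\alpha$.
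\begin{itemize}
\item[(a)] For any $d$, writing $\beta_x=\max\{\rho,\sC x\}$,
\[
  \alpha=\min_{x\in[\rho,1]}\Big(\beta_x+\sR\Big(\frac{x}{d+x}-\beta_x\Big)^++\sR\beta_x\frac{1-x}{x}\Big).
\]
\item[(b)] For $d=1$, $\alpha=\min\{1/2,U\}$, where
\[
  U=\min_{y\in[\rho,1]}\Big(y+\sR(1-y)\max\{\rho/y,\sC\}\Big).
\]
\end{itemize}
\end{theorem}

Part (a) repeats \eqref{eq:split} with $\theta_t$ in place of $\theta$. For part (b), we remove the floor $\theta m$ from every term of $P$ and hand it back to the rounds $t\le T^*$ in proportion to what $A^*$ spends in them. The proofs of the lemma and the theorem are in Appendix~\ref{sec:app}.

\begin{remark}
Part (a) implies the ratio of \cite[Theorem 7.2]{FT23}, which has $\max\{\beta_x,\sR\frac{x}{d+x}\}$ in place of our first two terms. In part (b), the minimum is attained at the point of $[\rho,\rho/\sC]$ nearest to $\sqrt{\sR\rho}$, so
\[
  U=\begin{cases}
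    \sR+\rho(1-\sR), & \text{if } \sR\le\rho,\\
    2\sqrt{\sR\rho}-\sR\rho, & \text{if } \sR\sC^2\le\rho\le\sR,\\
    \sR\sC+\rho(1/\sC-\sR), & \text{if } \rho\le\sR\sC^2 .
  \end{cases}
\]
By \cite[Theorem 6.1]{FT23}, for constant $\rho$ no algorithm can guarantee a fraction above $U$ if it is unaware of $\sR,\sC$ and secures a $\rho$ fraction against every adversary. The hard instances there have one resource and $\mathcal E=O(1)$, so part (b) is optimal among such algorithms whenever $U\le1/2$. For example, when $\sC=0$, $\sR=\sqrt\rho$, and $\rho$ is small, it raises the guarantee from about $2\rho$ to about $2\rho^{3/4}$.
\end{remark}

\appendix
\section{Deferred proofs of Section~\ref{sec:slow}}\label{sec:app}

In this section, we prove the two statements about the restarting algorithm. The batching argument, and the use of the harmonic mean in part (a), follow \cite{FT23}.

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
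A run on $n$ rounds overshoots its budget $\rho n-1$ by at most $1$, so the true budget is never exceeded. Fix a batch $\mathcal T$ of $n$ rounds, and let $\mathcal E_{\mathcal T}$ be the sum of the terms of $\mathcal E$ with $t,t+1\in\mathcal T$. If $\rho n<2$, the batch contributes less than $2/\rho\le\reg(\Tres,\delta/N)$ to $P$, and we count this as regret.

Otherwise the run has per-round budget $\rho'=\rho-1/n\ge\rho/2$. Condition on the earlier batches and apply Lemma~\ref{lem:learn} with failure probability $\delta/N$. Its error is $O(\reg(\Tres,\delta/N))$. The slow-down factor that it assigns to $A^*$ is at least
\[
  \frac{\rho'}{\rho}\min_{s\in\mathcal T}\theta_s
  \;\ge\;\min_{s\in\mathcal T}\theta_s-\frac1{\rho n}
  \;\ge\;\theta_t-\frac{\mathcal E_{\mathcal T}}{\rho}-\frac1{\rho n}
  \qquad\text{for every } t\in\mathcal T,
\]
because $z\mapsto\rho/z$ is $(1/\rho)$-Lipschitz on $[\rho,1]$. So the run earns at least
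\[
  \sum_{t\in\mathcal T}\theta_t r^*_t-\frac{\Tres\,\mathcal E_{\mathcal T}}{\rho}-O\big(\reg(\Tres,\delta/N)\big).
\]
A union bound and a sum over the $N$ batches give the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
By Lemma~\ref{lem:restart}, it suffices to show that $P\ge\alpha\,\opt$ along every history.

(a) Let $x=T^*/T$ and $\beta=\beta_x$. By \eqref{eq:two}, $\theta_t\ge\theta\ge\beta$ for all $t$, so
\[
  P\ge m\sum_{t\le T}\theta_t+\beta\sum_{t\le T^*}(r^*_t-m)
  \ge\beta\,\opt+T^*m\Big(\frac1{T^*}\sum_{t\le T^*}(\theta_t-\beta)+\beta\,\frac{1-x}{x}\Big).
\]
The budget constraints give $\sum_{t\le T^*}1/\theta_t\le\frac1\rho\sum_{t\le T^*}\sum_{i=0}^d c_{t,i}(A^*)\le T^*+dT$. The arithmetic mean of $\theta_1,\dots,\theta_{T^*}$ is at least their harmonic mean, and hence at least $x/(d+x)$. It is also at least $\beta$. Together with $T^*m\ge\sR\opt$, this yields the expression in (a) at this $x$. For $x\le\rho$ that expression equals $\rho+\sR\rho(1-x)/x$, which is non-increasing, so it is enough to minimize over $[\rho,1]$.

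(b) Since $P\ge\theta\,\opt$, we may assume $\theta\le1/2$. Let $c^*_t=c_{t,1}(A^*)$. Every term of $P$ is at least $\theta m$, and $T\ge\sum_{t\le T^*}c^*_t/\rho$. Therefore
\[
  P=\theta mT+\sum_{t\le T}(\theta_t r^*_t-\theta m)
  \ge\sum_{t\le T^*}\Big(\theta_t r^*_t+\theta m\Big(\frac{c^*_t}{\rho}-1\Big)\Big).
\]
If $c^*_t<\rho$, then $\theta_t=1$ and the $t$-th summand is at least $r^*_t-\theta m\ge r^*_t/2$. If $c^*_t\ge\rho$, let $y=\theta_t=\rho/c^*_t\in[\rho,1]$. Stationarity gives $m\ge\sR r^*_t$ and $c^*_t\ge\sC\rho/\theta$, so $\theta\ge\max\{\rho,\sC y\}$. The summand is then at least
\[
  r^*_t\Big(y+\sR\max\{\rho,\sC y\}\,\frac{1-y}{y}\Big)\ge U r^*_t .
\]
Summing over $t\le T^*$ gives $P\ge\min\{1/2,U\}\,\opt$.
\end{proof}

\end{document}
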